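\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\parheading}[1]{\medskip\noindent\textit{#1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}

\title{An Average-Case Impossibility Theorem for Node Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roddenberry, Zhu and Segarra showed that three axioms for node embedding are incompatible, and that the conflict disappears if consistency is required only for injective maps.
We prove that on sparse random networks this relaxed axiom is an obstruction by itself, and we find where the obstruction ends.
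In the block model with $k$ communities and edge probabilities $a\log n/n>b\log n/n$, every injectively consistent clustering has at most one cluster of linear size if $a\log(a/b)-a+b<k$.
Under the reverse inequality, one such clustering classifies almost every node correctly.
We also find the threshold for exact recovery, and the best factors by which ultrametric, Euclidean and metric embeddings can separate the communities below the first threshold.
\end{abstract}

\section{Introduction}

Node embeddings are often used to expose the communities of a network.
Roddenberry, Zhu and Segarra~\cite{RZS} studied them axiomatically and proved that none is at once self-contained, consistent and graph-aware.
Their proof collapses a specially built network onto two nodes.
Once such collapsing maps are excluded, consistency weakens to \emph{injective consistency} and the axioms become compatible.
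Their witness is triangle linkage, one of the motif-based schemes that Carlsson and M\'emoli~\cite{CM} proposed against the tendency of single linkage to chain distinct groups together.

We ask how much this relaxation gains on typical inputs.
On the stochastic block model, \emph{every} injectively consistent clustering chains its large clusters together until the average degree reaches an explicit multiple of $\log n$.
Without the axiom, any diverging degree suffices to classify almost all nodes.
We prove corresponding limits for embeddings, and give constructions that match each bound.

\section{Preliminaries}

A \emph{dissimilarity network} is a finite set $V$ with a symmetric function $d:V\times V\to[0,\infty)$ that vanishes exactly on the diagonal.
A \emph{node embedding function} $\xi$ assigns to each network a symmetric $\phi:V\times V\to[0,\infty]$ that vanishes on the diagonal.
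The networks of~\cite{RZS} also carry node features.
We omit them, since our lower bounds give all nodes the same feature and our constructions ignore features.

Suppose $\phi$ is always finite.
We call $\xi$ \emph{metric} or \emph{ultrametric} if $\phi$ always obeys the triangle or ultrametric inequality.
We call it \emph{Euclidean} if $\phi$ is always realized by points in a Euclidean space, of any dimension.
A \emph{clustering function} is an ultrametric $\xi$ with values in $\{0,1\}$; its clusters are the classes of nodes at distance $0$.

A graph $G$ is regarded as a network with $d=1$ on edges and $d=2$ on other pairs of distinct nodes.
We write $\phi_G$ for its embedding.

Fix $k\ge2$ and $a>b>0$, let $0<s=s(n)\le\log n$, and put $p=as/n$ and $q=bs/n$.
In the \emph{block model}, the nodes of $V=\{1,\dots,n\}$ receive independent uniform labels $\sigma_v\in\{1,\dots,k\}$, which define the communities $A_1,\dots,A_k$.
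A pair of nodes is \emph{inner} if its labels agree and \emph{cross} otherwise.
Each pair $e$ has an independent uniform variable $U_e\in[0,1]$.
The edges of $G$ are the inner pairs with $U_e\le p$ and the cross pairs with $U_e\le q$.
An event holds \emph{with high probability} (whp) if its probability tends to $1$ as $n\to\infty$.

The thresholds are expressed through
\[
D(x\|y)=x\log\frac xy-x+y,\qquad \tau=\frac{a-b}{\log(a/b)}.
\]
Here $b<\tau<a$ and $D(\tau\|a)=D(\tau\|b)<D(a\|b)$.
Finally, let
\[
h=\text{the largest integer } j\le k \text{ with } (j-1)D(a\|b)<k,
\]
so that $h\ge2$ exactly when $D(a\|b)<k$.

\section{Main Result}

We use one axiom of~\cite{RZS} and two measures of success.
The axiom says that adding nodes or lowering dissimilarities never pushes two nodes apart.

\begin{property}[Injective consistency]\label{p:inj}
Let $(V_1,d_1)$ and $(V_2,d_2)$ have embeddings $\phi_1$ and $\phi_2$.
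Following~\cite{RZS}, a map $\Psi:V_1\to V_2$ is \emph{CoDNI} if $d_2(\Psi x,\Psi y)\le d_1(x,y)$ for all $x,y$.
The function $\xi$ is \emph{injectively consistent} if $\phi_2(\Psi x,\Psi y)\le\phi_1(x,y)$ for all $x,y$ and every injective CoDNI map $\Psi$.
\end{property}

Our lower bounds need only two consequences, for graphs on a fixed node set:
\begin{equation}\label{eq:mono}
\phi_H\le\phi_G\ \text{ if } G\subseteq H,
\qquad
\phi_{\pi G}(\pi x,\pi y)=\phi_G(x,y)\ \text{ for all permutations }\pi.
\end{equation}

A clustering succeeds if it returns the communities.

\begin{property}[Recovery]
A clustering function achieves \emph{almost exact recovery} if whp each community differs from some cluster in $o(n)$ nodes.
It achieves \emph{exact recovery} if whp the clusters are the communities.
\end{property}

An embedding succeeds if cross pairs are farther apart than inner pairs.
The scale at which this happens may depend on the sample, within a wide window.

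\begin{property}[Separation]\label{p:sep}
A \emph{radius} is a random variable $r=r(G,\sigma)$ with values in a deterministic interval $[\ell_n,\Lambda_n\ell_n]$, where $\ell_n>0$ and $\log\Lambda_n\le n^{o(1)}$.
The function $\xi$ is \emph{$\lambda$-separating} if, for some radius $r$, whp all but $o(n^2)$ inner pairs have $\phi_G\le r$ and all but $o(n^2)$ cross pairs have $\phi_G\ge\lambda r$.
\end{property}

Section~\ref{sec:window} shows that some bound on the window is necessary.
We can now state the result.

\begin{theorem}\label{thm:main}
There is $c=c(a,b,k)>0$ such that the following hold for every injectively consistent $\xi$.
\begin{enumerate}
\item[(i)] If $D(a\|b)<k$ and $\xi$ is a clustering function, then with probability $1-O(n^{-c})$ at most one cluster has more than $n^{1-c}$ nodes.
\item[(ii)] If $D(a\|b)<k$ and $\xi$ is $\lambda$-separating, then
\[
\lambda\le
\begin{cases}
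1&\text{if $\xi$ is ultrametric},\\
\sqrt{2+1/(h-1)}&\text{if $\xi$ is Euclidean},\\
2&\text{if $\xi$ is metric}.
\end{cases}
\]
\item[(iii)] If $D(\tau\|b)<k$ and $\xi$ is a clustering function, then its clusters equal the communities with probability $O(n^{-c})$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}.
Its idea is that some nodes have, by chance, as many neighbors in $h-1$ foreign communities as a member would.
Such a node looks like a member of any of $h$ communities with extra edges added, so it must be embedded near all of them.
The thresholds and separation factors cannot be improved.

\begin{theorem}\label{thm:sharp}
Let $s=\log n$.
There are injectively consistent node embedding functions of the following kinds.
\begin{enumerate}
\item[(i)] If $D(a\|b)>k$, a clustering function that achieves almost exact recovery.
\item[(ii)] If $D(a\|b)<k$, a metric function that is $2$-separating.
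If moreover $h=k$ or $hD(a\|b)\ne k$, a Euclidean function that is $\lambda$-separating for all $\lambda<\sqrt{2+1/(h-1)}$.
\item[(iii)] If $D(\tau\|b)>k$, a clustering function that achieves exact recovery.
\end{enumerate}
\end{theorem}

Thus the best Euclidean separation is a step function of $D(a\|b)$.
It falls from $\infty$ to $\sqrt3$ at $k$, then to $\sqrt{5/2}$ at $k/2$, and so on until it reaches $\sqrt{2+1/(k-1)}$.

\begin{remark}
Replacing $(a,b,s)$ by $(\epsilon a,\epsilon b,s/\epsilon)$ leaves the model unchanged and multiplies $D(a\|b)$ by $\epsilon$.
So if $s=o(\log n)$, the conclusions of Theorem~\ref{thm:main} hold for all $a>b>0$, with $h=k$.
\end{remark}

\section{Examples}

We prove Theorem~\ref{thm:sharp} with three constructions.
Each replaces the triangle of~\cite{RZS} by a motif as large as a community.
Fix $t\in(b,a)$ and a small $\eta>0$.

\begin{defn}
Given a network with $n$ nodes, form the graph of pairs with $d\le1$.
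A \emph{core} is a nonempty set $S$ of at most $n/k+n^{2/3}$ nodes whose induced subgraph has minimum degree at least $\max\{3,\frac tk\log|S|\}$ and average degree at least $\frac{a-\eta}k\log|S|$.
\end{defn}

An injective CoDNI map preserves edges and cannot decrease $n$, so it carries cores to cores.
The next proposition, proved in Appendix~\ref{app}, describes the cores of the block model.

\begin{prop}\label{prop:cores}
Let $s=\log n$ and $b<t<a$.
There is $\eta>0$ such that whp:
\begin{enumerate}
\item[(a)] Every core differs from some community in at most $n/(20k)$ nodes.
Let $C_i$ be the union of the cores that are this close to $A_i$.
\item[(b)] Each $A_i$ contains a core that omits only $o(n)$ of its nodes.
If $D(t\|a)>k$, then $A_i$ is itself a core.
\item[(c)] Each $C_i\setminus A_i$ has $o(n)$ nodes.
If $j\le k$ and $jD(t\|b)>k$, then no node lies in more than $j$ of the sets $C_i$.
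\end{enumerate}
\end{prop}

\subsection{Core-Linkage Clustering}

Link two nodes if they lie in a common core, and let the clusters be the connected components.

\begin{prop}
Core linkage is injectively consistent.
For suitable $t$ and $\eta$, it satisfies parts (i) and (iii) of Theorem~\ref{thm:sharp}.
\end{prop}

\begin{proof}
Injective CoDNI maps preserve links, which gives Property~\ref{p:inj}.
If $D(a\|b)>k$, choose $t$ with $D(t\|b)>k$.
By Proposition~\ref{prop:cores}(c) with $j=1$, the sets $C_i$ are disjoint.
Any two cores close to $A_i$ intersect, so each $C_i$ is a cluster.
By (b) and (c), it differs from $A_i$ in $o(n)$ nodes.
If $D(\tau\|b)>k$, take $t=\tau$.
Then also $A_i\subseteq C_i$ for all $i$, and disjointness gives $C_i=A_i$.
\end{proof}

\subsection{Metric Embedding}

For $x\ne y$, put $\phi(x,y)=1$ if $x$ and $y$ lie in a common core, and $\phi(x,y)=2$ otherwise.

\begin{prop}
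This embedding is metric and injectively consistent.
For $s=\log n$ and suitable $\eta$, it is $2$-separating.
\end{prop}

\begin{proof}
Values in $\{1,2\}$ obey the triangle inequality, and cores map to cores.
Take $r=1$.
By Proposition~\ref{prop:cores}(b), all but $o(n^2)$ inner pairs share a core.
A cross pair that shares a core has a node in some $C_i\setminus A_i$, so by (c) there are $o(n^2)$ such pairs.
\end{proof}

\subsection{Euclidean Embedding}\label{sec:euclid}

Suppose $h\ge2$.
Call a core \emph{large} if it has between $0.9n/k$ and $1.1n/k$ nodes.
Suppose that any two large cores share either at most $0.2n/k$ or at least $0.8n/k$ nodes.
Since $0.8+0.8-1.1>0.2$, the second alternative is then an equivalence relation.
The \emph{type} $T_x$ of a node $x$ is the set of equivalence classes having a core that contains $x$.
Call the network \emph{tame} if the supposition holds and $|T_x|\le h$ for all $x$.

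Take orthonormal vectors $e_x$ for the nodes and $f_i$ for the classes.
In a tame network, put
\[
v_x=\frac1{|T_x|}\sum_{i\in T_x}f_i+\Bigl(\frac1{|T_x|}-\frac1h\Bigr)^{1/2}e_x
\quad\text{if }T_x\ne\emptyset,
\qquad v_x=2e_x\quad\text{if }T_x=\emptyset.
\]
In any other network, put $v_x=0$ for all $x$.
With $c_1=1$ and $c_{n+1}=c_n/(3\sqrt n)$, define
\[
\phi(x,y)=c_n\bigl(\|v_x-v_y\|^2+1/n\bigr)^{1/2}\qquad(x\ne y).
\]
One extra coordinate per node produces the term $1/n$, so this embedding is Euclidean.

\begin{prop}
This embedding is injectively consistent.
For suitable $t$ and $\eta$, it satisfies the Euclidean claim of Theorem~\ref{thm:sharp}(ii).
\end{prop}

\begin{proof}
\textit{Injective consistency.}
For distinct nodes with nonempty types,
\begin{equation}\label{eq:types}
\|v_x-v_y\|^2=\frac2{|T_x|}\Bigl(1-\frac{|T_x\cap T_y|}{|T_y|}\Bigr)+\frac2{|T_y|}-\frac2h.
\end{equation}
This is less than $4$, and it does not increase when $T_x$ grows.
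By symmetry, the same holds for $T_y$.
If $T_x=\emptyset$, the squared distance is $4+\|v_y\|^2$, where $\|v_y\|^2$ equals $4$ for $T_y=\emptyset$ and $2/|T_y|-1/h$ otherwise.
So enlarging types never increases a distance.

All values of $\phi$ on distinct nodes lie in $[c_n/\sqrt n,3c_n]$, which settles maps into a larger network.
Now let $\Psi$ be a bijective CoDNI map.
If the target is not tame, its distances are the smallest possible.
If it is tame, then $\Psi$ sends large cores to large cores with the same overlaps.
Hence the source is tame, its classes inject into those of the target, and types can only grow.

\parheading{Separation.}
If $h<k$, the hypothesis gives $hD(a\|b)>k$, and we choose $t$ with $hD(t\|b)>k$.
If $h=k$, any $t$ will do.
By Proposition~\ref{prop:cores}, whp $G$ is tame with one class for each community, and all but $o(n)$ nodes of $A_i$ have type $\{i\}$.
For these nodes, \eqref{eq:types} equals $2-2/h$ on inner pairs and $4-2/h$ on cross pairs.
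The ratio is $2+1/(h-1)$.
\end{proof}

\begin{remark}
The other two axioms of~\cite{RZS} cost no separation.
\emph{Self-containedness} asks that a two-node embedding not depend on the names of the nodes, which follows from Property~\ref{p:inj}.
\emph{Graph-awareness} asks that, given at least three nodes, each $\phi(x,y)$ with $x\ne y$ can be changed by raising dissimilarities other than $d(x,y)$.
To obtain it, multiply our embeddings by $1+(1+\sum_{u\ne v}1/d(u,v))^{-1}$.
This factor lies in $[1,2]$, increases strictly in every dissimilarity, and decreases when nodes are added.
For core linkage, first replace the value $0$ on distinct nodes by $1/n$.
\end{remark}

\section{Classical Recovery Thresholds}

The table compares Theorems~\ref{thm:main} and~\ref{thm:sharp} with the known thresholds for unrestricted algorithms~\cite{ABH,AS,MNS}.

\begin{center}
\begin{tabular}{lll}
\toprule
& Unrestricted & Injectively consistent\\
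\midrule
Almost exact recovery & $s\to\infty$ & $s=\log n,\ D(a\|b)>k$\\
Exact recovery & $s=\log n,\ (\sqrt a-\sqrt b)^2>k$ & $s=\log n,\ D(\tau\|b)>k$\\
\bottomrule
\end{tabular}
\end{center}

For instance, let $a=9b$, and consider the mean number of neighbors that a node has in its own community.
For almost exact recovery, the axiom raises the requirement from any diverging number to about $0.76\log n$.
For exact recovery, it raises it from $2.25\log n$ to about $4.36\log n$.

The last threshold has appeared in a different problem.
Hajek, Wu and Xu~\cite{HWX} showed that $D(\tau\|b)=k$ is the threshold for exactly recovering a \emph{single} community of size $n/k$ planted in a background of density $q$.
An injectively consistent method thus gains nothing from the presence of the other communities.
It cannot use a node's edges into one community as evidence against its membership in another.

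\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Below, $c>0$ may decrease from line to line.
Neither $c$ nor any implied constant depends on $\xi$.
We first show that altering the edge probabilities at one random node is undetectable.
Put $w_{ij}=a$ for $i=j$ and $w_{ij}=b$ otherwise.

\begin{lemma}\label{lem:plant}
Fix numbers $u_{ij}>0$ with $\sum_jD(u_{ij}\|w_{ij})<k$ for every $i$.
Pick a uniform node $z$, and form $G'$ from $G$ by redrawing each pair $zv$ with edge probability $u_{\sigma_z\sigma_v}s/n$.
Then:
\begin{enumerate}
\item[(a)] The laws of $(G',\sigma)$ and $(G,\sigma)$ are at total variation distance $O(n^{-c})$.
\item[(b)] $\P(z\in T(G',\sigma))=O(n^{-c})$ for every rule $T$ that selects at most two nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, all communities have size $n/k\pm n^{2/3}$ except with probability $2ke^{-2n^{1/3}}$.
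Condition on such a $\sigma$.
The likelihood ratio of $G'$ to $G$ is $L=\frac1n\sum_zL_z$, where $L_z$ is a product of independent factors of mean $1$, one for each pair at $z$.
Each factor is at most a constant $K$.
If a pair's probability changes from $ys/n$ to $xs/n$, its factor has $(1+\theta)$-th moment
\[
1+\frac sn\bigl[x^{1+\theta}y^{-\theta}-(1+\theta)x+\theta y\bigr]+O(s^2/n^2).
\]
The bracket is $\theta D(x\|y)+O(\theta^2)$.
Choose $\kappa\in(0,1)$ with $\sum_jD(u_{ij}\|w_{ij})<\kappa k$ for all $i$.
For a small fixed $\theta>0$, multiplying the moments gives $\E L_z^{1+\theta}\le e^{\theta\kappa s+o(1)}=O(n^{\theta\kappa})$.

Put $M=n^{(1+\kappa)/2}$ and $\tilde L_z=\min\{L_z,M\}$.
Then
\[
\Delta:=\max_z\E(L_z-\tilde L_z)\le M^{-\theta}\max_z\E L_z^{1+\theta}=O(n^{-\theta(1-\kappa)/2}),
\qquad \operatorname{Var}\tilde L_z\le M.
\]
For $z\ne z'$, the variables $\tilde L_z$ and $\tilde L_{z'}$ are independent given the state of the pair $zz'$, and their conditional means lie in $[0,K]$.
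Their covariance is therefore at most $K^2p$.
Hence
\[
\E|L-1|\le2\Delta+(M/n+K^2p)^{1/2},
\]
which proves (a).
The probability in (b) equals $\E\bigl[\frac1n\sum_{z\in T(G,\sigma)}L_z\bigr]\le2M/n+\Delta$.
\end{proof}

Until the proof of part (iii), assume $D(a\|b)<k$.
For a set $I$ of at most $h$ labels, put $A_I=\bigcup_{i\in I}A_i$.
For $Z\subseteq V$, let $G^{Z,I}$ be $G$ together with all pairs $e\subseteq A_I$ that meet $Z$ and have $U_e\le p$.
If $Z$ is formed by a fixed number $m$ of independent uniform draws, then
\begin{equation}\label{eq:hub}
d_{\mathrm{TV}}(G^{Z,I},G)=O(n^{-c}).
\end{equation}
For $m=1$, this is Lemma~\ref{lem:plant}(a) with $u_{ij}=a$ on $I\times I$ and $u_{ij}=w_{ij}$ elsewhere, since $(h-1)D(a\|b)<k$.
For general $m$, the law of $(G^{Z,I},\sigma)$ arises by applying the same Markov kernel $m$ times, and kernels do not increase total variation distance.

The \emph{variables at $z$} are $\sigma_z$ and the $U_e$ with $z\in e$.
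Let $\E_z$ average over them.
These operators commute and are contractions of $L^1$.

\begin{lemma}\label{lem:stable}
Uniformly over increasing $\{0,1\}$-valued functions $f$ of $G$,
\[
\frac1n\sum_z\|f-\E_zf\|_1=O(n^{-c}).
\]
\end{lemma}

\begin{proof}
Given $\sigma$, redrawing $U_e$ changes $f$ with probability $2\operatorname{Cov}(f,\one_{e\in G})$, because $f$ is increasing.
By Cauchy--Schwarz, these probabilities sum to $2\operatorname{Cov}(f,|E(G)|)\le n\sqrt p$.
Let $f_z^i$ be the average of $f$ over the $U_e$ with $z\in e$, after setting $\sigma_z=i$.
Redrawing those variables one at a time and applying Jensen's inequality gives
\[
\frac1n\sum_z\|f-f_z^{\sigma_z}\|_1\le2\sqrt p.
\]

Now take two labels $I=\{i,j\}$.
The graph $G^{\{z\},I}$ is the same for $\sigma_z=i$ and for $\sigma_z=j$.
Let $g_z$ be the corresponding average of $f(G^{\{z\},I})$.
Then $g_z\ge f_z^i$ and $g_z\ge f_z^j$.
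For other values of $\sigma_z$ we have $G^{\{z\},I}=G$, so \eqref{eq:hub} gives
\[
\frac1{kn}\sum_z\E\bigl[(g_z-f_z^i)+(g_z-f_z^j)\bigr]=O(n^{-c}).
\]
Thus $\frac1n\sum_z\|f_z^i-f_z^j\|_1=O(n^{-c})$ for all $i,j$.
Since $\E_zf=\frac1k\sum_if_z^i$, the lemma follows.
\end{proof}

The main step says that large balls of the embedding have a common node.
It does not use the triangle inequality.
It uses Harris's inequality~\cite{Har}: increasing events $F_1,\dots,F_m$ of independent Bernoulli variables satisfy $\P(\bigcap_iF_i)\ge\prod_i\P(F_i)$.

\begin{lemma}\label{lem:balls}
Fix $m$ and a nonempty set $I$ of at most $h$ labels.
Let $\phi$ satisfy \eqref{eq:mono}.
For nodes $x_1,\dots,x_m$ and numbers $r_1,\dots,r_m$, put $B_i(G)=\{z:\phi_G(x_i,z)\le r_i\}$.
Then, uniformly in $\phi$, the $x_i$ and the $r_i$,
\[
\E\Bigl[\one\{B_1\cap\dots\cap B_m=\emptyset\}\prod_{i=1}^m\frac{|B_i\cap A_I|}n\Bigr]=O(n^{-c}).
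\]
\end{lemma}

\begin{proof}
Let $f(G)$ indicate that the balls have a common node.
Fix a set $Z=\{z_1,\dots,z_m\}$ of $m$ nodes other than the $x_i$, and put $Y_i=\one\{z_i\in B_i(G)\}$.
Let $\Omega$ be the event $Z\subseteq A_I$, whose probability is at least $k^{-m}$.
Expanding the product and using symmetry, the expectation in the lemma is $\E[\one_\Omega(1-f)\prod_iY_i]+O(1/n)$.

By \eqref{eq:mono}, $f$ is increasing and invariant under permutations that fix $x_1,\dots,x_m$.
The same holds for $Y_i$ and permutations that also fix $z_i$.
The terms in Lemma~\ref{lem:stable} are therefore equal for all the other nodes $z$, and so
\begin{equation}\label{eq:insens}
\|f-\E_{z_j}f\|_1=O(n^{-c})\ \text{ for all } j,
\qquad
\|Y_i-\E_{z_j}Y_i\|_1=O(n^{-c})\ \text{ for } j\ne i.
\end{equation}

From now on, condition all probabilities, norms and operators $\E_z$ on $\Omega$.
The underlying variables remain independent.
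The bounds \eqref{eq:insens} remain true, for two reasons.
Conditioning multiplies norms by at most $k^m$, and $\|F-\E_zF\|_1\le2\|F-F'\|_1$ for any $F'$ that does not involve the variables at $z$.

Let $\cH$ be generated by the variables that are at no node of $Z$.
Put $\hat f=\E[f\mid\cH]$ and $\hat Y_i=(\prod_{j\ne i}\E_{z_j})Y_i$.
By \eqref{eq:insens}, these are within $O(n^{-c})$ of $f$ and $Y_i$ in $L^1$.
Given $\cH$, the variable $\hat Y_i$ depends only on $\sigma_{z_i}$ and the $U_{z_iv}$ with $v\notin Z$.
So the $\hat Y_i$ are conditionally independent, and
\begin{equation}\label{eq:factor}
\E\Bigl[(1-f)\prod_iY_i\Bigr]
=\E\Bigl[(1-\hat f)\prod_i\P(z_i\in B_i(G)\mid\cH)\Bigr]+O(n^{-c}).
\end{equation}

Write $G^*=G^{Z,I}\supseteq G$.
Exchanging $z_i$ with $z_1$, and then using monotonicity,
\[
\P(z_i\in B_i(G)\mid\cH)=\P(z_1\in B_i(G)\mid\cH)\le\P(z_1\in B_i(G^*)\mid\cH).
\]
On $\Omega$, the graph $G^*$ does not depend on the labels of $Z$.
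Given $\cH$, its undetermined edges are therefore independent, and Harris's inequality yields
\[
\prod_i\P(z_1\in B_i(G^*)\mid\cH)\le\P\Bigl(z_1\in\bigcap_iB_i(G^*)\Bigm|\cH\Bigr)\le\E[f(G^*)\mid\cH].
\]
Substitute this in \eqref{eq:factor} and replace $\hat f$ by $f(G)$.
Up to $O(n^{-c})$, the result is
\[
\E[(1-f(G))f(G^*)]=\E[f(G^*)-f(G)].
\]
The difference $f(G^*)-f(G)$ is nonnegative even outside $\Omega$, so this conditional mean is at most $k^m$ times the unconditional one.
The latter is $O(n^{-c})$ by \eqref{eq:hub} and symmetry, since $m$ uniform draws are distinct and avoid the $x_i$ with probability $1-O(1/n)$.
\end{proof}

\parheading{Part (i).}
Apply Lemma~\ref{lem:balls} with $m=2$ and $r_1=r_2=0$, so that the balls are clusters.
Sum over all sets $I$ of two labels, noting that $\sum_I|B_1\cap A_I||B_2\cap A_I|\ge|B_1||B_2|$.
Averaging over $x_1$ and $x_2$ then gives
\[
\E\sum_{C\ne C'}\frac{|C|^2|C'|^2}{n^4}=O(n^{-c}),
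\]
where $C$ and $C'$ range over the clusters.
By Markov's inequality, two clusters exceed $n^{1-c/5}$ nodes with probability $O(n^{-c/5})$.

\parheading{Part (ii).}
Let $r$ be a radius that witnesses separation.
Fix $\epsilon\in(0,1)$ and an integer $g\ge1$, and put $m=gh$ and $I=\{1,\dots,h\}$.
Draw $x_1,\dots,x_m$ uniformly and independently.
With probability bounded away from zero, exactly $g$ of them fall in each of $A_1,\dots,A_h$.
Let $\rho_i$ be the least number such that at least $n/\log n$ nodes of $A_I$ are within distance $\rho_i$ of $x_i$.
On this event, apart from a set of probability $o(1)$:
\begin{enumerate}
\item[(1)] $\phi_G(x_i,x_j)\ge\rho_i$ for all $j\ne i$;
\item[(2)] $\rho_i\le r$ for all $i$, and $\phi_G(x_i,x_j)\ge\lambda r$ for all cross pairs $x_i,x_j$;
\item[(3)] some node $z$ has $\phi_G(x_i,z)\le\rho_i+\epsilon r$ for all $i$.
\end{enumerate}

Claim (1) holds because fewer than $n/\log n$ nodes of $A_I$ are closer to $x_i$ than $\rho_i$.
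Claim (2) follows from Property~\ref{p:sep}.
For (3), let $R$ consist of the numbers $\epsilon\ell_n(1+\epsilon)^j\le2\Lambda_n\ell_n$ with integer $j\ge0$.
Then $|R|\le n^{o(1)}$, and $R$ meets $[\rho_i,\rho_i+\epsilon r]$ whenever $\rho_i\le r$.
Consider the event that, for some radii in $R^m$, the balls each contain at least $n/\log n$ nodes of $A_I$ but have no common node.
By Lemma~\ref{lem:balls}, its probability is $O(|R|^m(\log n)^mn^{-c})=o(1)$.
This proves (3).

Fix an outcome on which (1)--(3) hold.
Passing through $z$ between the two nodes of a cross pair gives $\lambda\le1+\epsilon$ in the ultrametric case and $\lambda\le2(1+\epsilon)$ in the metric case.
In the Euclidean case, the centroid minimizes the sum of squared distances, so
\[
\sum_{i,j}\phi_G(x_i,x_j)^2\le2m\sum_i\phi_G(x_i,z)^2.
\]
With $Q=\sum_i\rho_i^2\le ghr^2$, claims (1)--(3) turn this into
\[
(g-1)Q+h(h-1)g^2\lambda^2r^2\le2gh\,(Q+3\epsilon ghr^2).
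\]
Hence $(h-1)\lambda^2\le2h-1+1/g+6\epsilon h$.
Let $\epsilon\to0$ and $g\to\infty$.

\parheading{Part (iii).}
Now assume only that $D(\tau\|a)=D(\tau\|b)<k$.
Let $J$ be the event that no inner pair is split between clusters.
Let $F\subseteq J$ be the event that, in addition, some cross pair lies in one cluster.
It suffices to show that $\P(J\setminus F)=O(n^{-c})$.
Let $T(G,\sigma)$ be empty on $J$, and otherwise let it consist of the nodes that belong to every split inner pair.
Then $|T|\le2$.

Pick a uniform node $z$ and write $i=\sigma_z$.
Let $\sigma'$ be $\sigma$ with the label of $z$ changed to $i+1$ modulo $k$.
Form $G_1$ from $G$ by lowering the threshold on $U_{zv}$ to $\tau s/n$ for $v\in A_i$.
Form $G_2\supseteq G_1$ by then raising the threshold to $p$ for $v\in A_{i+1}$.
Both $(G_1,\sigma,z)$ and $(G_2,\sigma',z)$ are instances of Lemma~\ref{lem:plant}.
In the first, one rate $a$ has become $\tau$, and in the second, one rate $b$ has become $\tau$.

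Suppose $(G_1,\sigma)\in J$ and every community has at least two nodes; the second condition fails with exponentially small probability.
By \eqref{eq:mono}, each $A_j$ lies in one cluster of $G_2$.
If $A_i$ and $A_{i+1}$ lie in the same cluster, then $(G_2,\sigma')\in F$.
Otherwise $(G_2,\sigma')$ has split inner pairs, and all of them contain $z$, so $z\in T(G_2,\sigma')$.
The two parts of Lemma~\ref{lem:plant} now give $\P(J)\le\P(F)+O(n^{-c})$.
\hfill$\square$

\section{Relaxations}

We examine two ways to weaken the hypotheses of Theorem~\ref{thm:main}(ii).

\subsection{Approximate Consistency}

A bounded violation of the axiom gains only a bounded factor.

\begin{prop}
Let $D(a\|b)<k$ and $K\ge1$.
Suppose $\xi$ is metric and satisfies $\phi_2(\Psi x,\Psi y)\le K\phi_1(x,y)$ for all injective CoDNI maps.
If $\xi$ is $\lambda$-separating, then $\lambda\le2K$.
\end{prop}

\begin{proof}
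Put $\phi^+_G=\max_{H\supseteq G}\phi_H$, where $H$ ranges over graphs on the same nodes.
This function obeys \eqref{eq:mono} and the triangle inequality, and $\phi_G\le\phi_G^+\le K\phi_G$.
It is therefore $(\lambda/K)$-separating with radius $Kr$.
The proof of Theorem~\ref{thm:main}(ii) gives $\lambda/K\le2$.
\end{proof}

\subsection{Wider Windows}\label{sec:window}

An embedding can satisfy the axiom for a trivial reason, by shrinking all distances whenever any edge is added.
The window in Property~\ref{p:sep} rules this out.

\begin{prop}
Let $s=\log n$, and allow $\log\Lambda_n=O(\sqrt n\log n)$ in Property~\ref{p:sep}.
Then for all $a>b>0$ and $\lambda>1$, some injectively consistent ultrametric embedding is $\lambda$-separating.
\end{prop}

\begin{proof}
Partition the nodes by type as in Section~\ref{sec:euclid}, with $k$ in place of $h$, using a single part if the network is not tame.
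Let $N$ count the pairs with $d\le1$, and put $r=\lambda^{-n^3-N}$.
For distinct nodes, let $\phi=r$ within a part and $\phi=\lambda r$ between parts.
An injective CoDNI map either is an isomorphism of the graphs $\{d\le1\}$, or divides $r$ by at least $\lambda$.
This gives Property~\ref{p:inj}.
In the block model, Proposition~\ref{prop:cores} gives separation at $r$.
Since $\operatorname{Var}N=O(n\log n)$, whp $N$ is within $\sqrt n\log n$ of its mean, so $r$ can be clipped to a window of the stated size.
\end{proof}

The window is no restriction for embeddings that commute with rescaling of $d$.
To see this, encode non-edges by any $M>1$ with $\log M\le n^{o(1)}$.
Theorem~\ref{thm:main} still applies, since it uses only \eqref{eq:mono}.
All distances between distinct nodes lie between their value on the complete graph and $M$ times that value.

\section{Related Work}

\parheading{Axiomatic approaches.}
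The axiomatic study in~\cite{RZS} follows Kleinberg's theorem for clustering~\cite{Kle}.
For clustering functions, injective consistency is the functoriality under injective maps of Carlsson and M\'emoli~\cite{CM}, who showed that it admits many density-sensitive schemes.
These works concern the existence and classification of methods.
We know of no earlier bound on what the whole class can recover from a random network.
For samples from a fixed density in Euclidean space, a density-sensitive variant of single linkage does overcome chaining~\cite{CD}.

\parheading{Community recovery.}
Besides the thresholds quoted above, the closest results concern semirandom models, in which an adversary adds inner edges and deletes cross edges.
Moitra, Perry and Wein~\cite{MPW} showed that such an adversary shifts the threshold for partial recovery, although constant degree still suffices.
It does not shift the threshold for exact recovery of two communities~\cite{HWX}.
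That monotonicity refers to the hidden labels, whereas \eqref{eq:mono} treats all edges alike.

\parheading{Uniqueness of large clusters.}
Theorem~\ref{thm:main}(i) resembles uniqueness theorems in percolation.
Merging clusters by a local modification is a classical device there~\cite{BK}.
Alon, Benjamini and Stacey~\cite{ABS} proved uniqueness on finite expanders with a bound on pivotal edges, and the first step of Lemma~\ref{lem:stable} is a bound of that kind.
Uniqueness is also known for particular monotone rules, such as rigid components of random graphs~\cite{KMT}, and for certain monotone percolation models~\cite{PS}.
Our statement covers all rules satisfying \eqref{eq:mono}, and it fails above the threshold.

\parheading{Techniques.}
The truncation in Lemma~\ref{lem:plant} is the standard one for sums like the partition function of the random energy model~\cite{Der}.
The appendix combines peeling with the sparsity of small sets, as Alon and Kahale~\cite{AK} did for planted colorings.

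\section{Conclusion}

Injective consistency removes the contradiction among the axioms of~\cite{RZS}.
On the block model it still prevents the recovery of communities below logarithmic degree, and we have determined the thresholds and separation factors.
We have not treated parameters that lie exactly on a threshold.
Our constructions also use $a$, $b$ and $k$, and search over all sets of nodes.
Whether a polynomial-time injectively consistent method attains the same thresholds is left open.

\appendix
\section{Proof of Proposition~\ref{prop:cores}}\label{app}

Choose $b'\in(b,t)$ so close to $t$ that $jD(b'\|b)>k$ for every $j\le k$ with $jD(t\|b)>k$.
Put
\[
\gamma=\frac{t-b'}{4k},\qquad K=\frac{ea}{2\gamma},\qquad
\delta=\min\Bigl\{\frac1{2K},\frac1{10k}\Bigr\},\qquad \eta=\frac{(a-b)\delta}4.
\]
Condition on labels for which all communities have size $n/k\pm n^{2/3}$.
Write $e(S)$ for the number of edges inside $S$.
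We first record three facts that hold whp.

\parheading{Edge counts.}
By Bernstein's inequality, $e(S)$ deviates from its mean by more than $n\log^{2/3}n$ with probability $\exp(-\Omega(n\log^{1/3}n))$.
A union bound shows that, uniformly over all sets $S$, with $\alpha_i=|S\cap A_i|/n$ and $\alpha=\sum_i\alpha_i$,
\begin{equation}\label{eq:count}
2e(S)=\Bigl(b\alpha^2+(a-b)\sum_i\alpha_i^2+o(1)\Bigr)n\log n.
\end{equation}

\parheading{Small sets.}
The probability that some set of $m$ nodes spans at least $xm$ edges is at most $[(en/m)(emp/(2x))^x]^m$.
For $x=3/2$ and $m\le\sqrt n$, the bracket is $O(n^{-1/4}\log^{3/2}n)$.
For $x=\gamma\log n$ and $m\le\delta n$, it equals $eK(Km/n)^{x-1}\le eK2^{1-x}$.
Both bounds tend to zero.
Summing over $m$, every nonempty $S$ satisfies
\begin{equation}\label{eq:sparse}
e(S)<\tfrac32|S|\ \text{ if }|S|\le\sqrt n,
\qquad
e(S)<\gamma|S|\log n\ \text{ if }|S|\le\delta n.
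\end{equation}

\parheading{Exceptional nodes.}
Let $W_i$ be the set of nodes outside $A_i$ with at least $\frac{b'}k\log n$ neighbors in $A_i$.
Put $\nu=D(b'\|b)/k>0$.
By the Chernoff bound, a given node lies in $W_i$ with probability at most $n^{-\nu+o(1)}$, independently for different $i$.
So $|W_i|=o(n)$, and if $j\nu>1$, no node lies in $j$ of these sets.

Fix an integer $L>1/\nu$, a node $v$, and $L$ other nodes outside $A_i$.
If all $L$ are neighbors of $v$ in $W_i$, then each is adjacent to $v$ and has at least $\frac{b'}k\log n-1$ neighbors in $A_i\setminus\{v\}$.
These conditions involve disjoint sets of pairs, so they hold together with probability at most $(pn^{-\nu+o(1)})^L$.
The sum over all choices is at most $n^{1-\nu L+o(1)}\to0$.
Hence every node has fewer than $L$ neighbors in each $W_i$.

\parheading{Part (a).}
A core $S$ has $e(S)\ge\frac32|S|$, so $|S|>\sqrt n$ by \eqref{eq:sparse}.
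Then $e(S)\ge\frac t{4k}|S|\log n$, so $|S|>\delta n$ by \eqref{eq:sparse} again.
In particular, $\log|S|=\log n-O(1)$.
Let $\alpha_i$ be the largest of $\alpha_1,\dots,\alpha_k$, and put $\beta=\alpha-\alpha_i$.
Since $\sum_j\alpha_j^2\le\alpha\alpha_i$, equation \eqref{eq:count} bounds the average degree of $S$ by $(a\alpha-(a-b)\beta+o(1))\log n$.
Comparing with the definition of a core gives
\[
a(1/k-\alpha)+(a-b)\beta\le\eta/k+o(1).
\]
Both terms on the left are at least $-o(1)$.
Therefore
\[
\frac{|S\triangle A_i|}n=\frac1k-\alpha+2\beta+o(1)\le\frac\eta{ka}+\frac{2\eta}{k(a-b)}+o(1)<\frac\delta2\le\frac1{20k}.
\]

\parheading{Part (b).}
Repeatedly remove from $A_i$ a node with fewer than $\frac tk\log n$ neighbors among the remaining nodes of $A_i$.
Suppose the process lasts $\lceil\epsilon n\rceil$ steps, for a small fixed $\epsilon>0$.
These steps delete at most $(\epsilon t/k+o(1))n\log n$ edges.
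By \eqref{eq:count}, they delete $(\epsilon a/k-a\epsilon^2/2+o(1))n\log n$ edges, which is a contradiction because $t<a$.
So only $o(n)$ nodes are removed.
By \eqref{eq:count}, the remaining set has average degree $(a/k+o(1))\log n$, and it is a core.

A given node has fewer than $\frac tk\log n$ neighbors in its own community with probability at most $n^{-D(t\|a)/k+o(1)}$.
If $D(t\|a)>k$, then whp no node is removed.

\parheading{Part (c).}
Let $S$ be a core close to $A_i$, and put $S'=S\setminus(A_i\cup W_i)$.
By the proof of (a), $|S'|\le\delta n$.
A node of $S'$ has at least $\frac tk\log n-O(1)$ neighbors in $S$.
Fewer than $\frac{b'}k\log n$ of them lie in $A_i$, and fewer than $L$ lie in $W_i$.
So it has at least $4\gamma\log n-O(1)$ neighbors in $S'$.
By \eqref{eq:sparse}, $S'$ must be empty.
Thus $C_i\setminus A_i\subseteq W_i$, which has $o(n)$ nodes.
Finally, a node in $j+1$ of the sets $C_i$ lies in at least $j$ of the sets $W_i$.
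If $jD(t\|b)>k$, then $j\nu>1$ and there is no such node.
\hfill$\square$

\end{document}
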